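# The statistical price of R-function boundary constraints for Gaussian processes, and a closed-form kernel that avoids it

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary constrained Gaussian processes (BCGPs) are often built by passing an unconstrained process through an R-function solution structure, the simplest being multiplication by an approximate distance function. We ask whether supplying correct boundary conditions in this way can slow down learning. For Matérn base kernels and worst-case error over Sobolev balls, it always does. Every smooth local structure that enforces a Dirichlet, Neumann or Robin condition misses the minimax rate by a power of the sample size, even if an oracle tunes the hyperparameters. In ordinary regression it is therefore polynomially worse than ignoring the boundary. We find the exact exponent for Dirichlet and Cauchy structures. We then remove the loss with a closed-form kernel, built from the same distance functions by a method of images with an odd number of sheets. Its reproducing kernel Hilbert space is exactly the Sobolev space with the prescribed boundary conditions, and it attains the minimax rate.

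**Keywords:** Physics-informed machine learning, Gaussian processes, boundary conditions, R-functions, minimax rates

## 1. Introduction

When a physical field has known boundary conditions, it is natural to build them into the prior. Dalton et al. (2024) showed how to do this for Gaussian processes (GPs) under Dirichlet, Robin, mixed and Cauchy conditions. In the Dirichlet case their kernel is $\phi(x)\phi(x')k(x,x')$, where $\phi$ is an approximate distance function (ADF) for the boundary. They proved that this kernel is universal among continuous functions vanishing on the boundary whenever $k$ is universal.

Universality does not say how much data is needed. One would expect a prior that is given correct information to learn at least as fast as the prior it was built from. We show that this fails. The ADF damps fluctuations at every scale near the boundary, including those much finer than the distance to it. A prior flexible enough to resolve the boundary layer must therefore overfit in the interior. The same conflict arises in every local solution structure, and we resolve it by giving up locality.

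### 1.1 Related Work

Solution structures come from the R-function method (Rvachev and Sheiko, 1995). Multiplicative GP constraints appear in Graepel (2003) and Tan (2018). It is well known that dividing by an ADF costs a derivative, although weighted splines still have optimal approximation order (Höllig et al., 2001). For neural networks, Tepakbong et al. (2026) obtain upper error bounds from the regularity of this quotient, and arXiv:2512.23295 studies how the ADF changes the tangent kernel spectrum.

Unconstrained Matérn priors attain minimax rates (van der Vaart and van Zanten, 2011). Lower bounds caused by mismatched smoothness or lengthscale are given by Castillo (2008) and Sanz-Alonso (2026). We know of no earlier rate lower bound caused by the solution structure itself.

There are several other constrained kernels. Spectral kernels (Solin and Särkkä, 2020; Gulian et al., 2022) need the eigenfunctions of the domain. When smooth, they also impose extra conditions, such as $\Delta u=0$ on a Dirichlet boundary. Green kernels (Fasshauer and Ye, 2013) and the BdryMatérn kernel (Ding et al., 2025) control smoothness, but require a boundary value problem or path integral to be evaluated. Ma et al. (2025) obtain closed forms by subtracting boundary traces along a projection onto the boundary. Their construction is not local, so our lower bound does not apply to it. However, traces lose regularity in dimension two and higher, so it does not in general preserve the Sobolev order of the base kernel.

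Our kernel combines two known devices: restriction to a submanifold (Fuselier and Wright, 2012) and averaging over a finite group (Ginsbourger et al., 2012). It modifies the classical method of images, used for Matérn fields by Lindgren et al. (2011).

### 1.2 Contributions

We prove a polynomial lower bound for all smooth local solution structures (Theorem 5), and show that it is exact for products of ADFs (Theorem 8). We construct a closed-form kernel on curved domains with corners, whose reproducing kernel Hilbert space (RKHS) is exactly the constrained Sobolev space (Theorem 7). This kernel is minimax optimal without logarithmic factors (Theorem 8).

Section 2 fixes the setting, Section 3 gives the construction, and Section 4 states the results. Section 5 works through examples and Section 6 concludes. All proofs are in Appendix B.

## 2. Preliminaries

### 2.1 Definitions and Notation

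Let $\Omega\subset\mathbb R^D$ be bounded, open and connected. Time, if present, is one of the coordinates. Smooth means $C^\infty$ up to the boundary. With $\mathcal F$ the Fourier transform, put

$$\|v\|_{s,\ell}^2=\int(\ell^{-2}+|\omega|^2)^s|\mathcal Fv|^2\,d\omega,\qquad |v|_s^2=\int|\omega|^{2s}|\mathcal Fv|^2\,d\omega .$$

Let $\kappa_\nu$ be the radial Matérn function with smoothness $\nu>0$ and lengthscale $\ell$. On $\mathbb R^n$ its RKHS is $H^s(\mathbb R^n)$ with $s=\nu+n/2$, and the norm is proportional to $\|\cdot\|_{s,\ell}$. We call $s$ the *order* of the kernel.

### 2.2 Boundary Conditions

We assume that, in a neighbourhood of $\bar\Omega$, the domain equals $\{\phi_1>0,\dots,\phi_M>0\}$ for smooth functions $\phi_i$. At each point of $\bar\Omega$, the gradients of those $\phi_i$ that vanish there are assumed linearly independent. This covers smooth domains, convex polygons, boxes and their space-time cylinders.

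Each face $\Gamma_i=\bar\Omega\cap\{\phi_i=0\}$ carries one condition from Table 1. Here $\mathbf n$ is the outward normal and $a$ is smooth, with $a=0$ giving Neumann conditions. Inhomogeneous boundary data are absorbed into the prior mean. For $s>3/2$, we write $H^s_{bc}$ for the functions in $H^s(\Omega)$ that satisfy the conditions in the trace sense.

| Type | Condition | $p_i$ | $\mu_i$ | $\Lambda_i$ |
|---|---|---|---|---|
| Dirichlet | $u=0$ | 3 | 1 | $\{0\}$ |
| Robin | $\partial_{\mathbf n}u+au=0$ | 3 | 0 | $\{1\}$ |
| Cauchy | $u=\partial_{\mathbf n}u=0$ | 5 | 2 | $\{0,1\}$ |
| Free | none | 1 | 0 | $\emptyset$ |

*Table 1: Face types. The last three columns are used below.*

### 2.3 Physics-Informed Regression

Let $\mathcal L$ be a linear differential operator of order $m\ge0$ with smooth coefficients. We assume that at every point of $\bar\Omega$ some coefficient of order $m$ is non-zero. Examples are the Poisson, heat and wave operators, and the identity, which gives ordinary regression. We observe

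$$y_i=\mathcal Lu(x_i)+e_i,\qquad i=1,\dots,N,$$

with independent standard normal $e_i$. The design points $x_i\in\bar\Omega$ are distinct and evenly spread. Precisely, for a fixed $C$, every ball centred in $\bar\Omega$ with radius $r\in[CN^{-1/D},1]$ contains $\asymp Nr^D$ of them.

The loss is $\|\mathcal L(\hat u-u)\|_N$, where $\langle f,g\rangle_N=N^{-1}\sum_if(x_i)g(x_i)$. The truth lies in the unit ball of $H^\beta_{bc}$, where $\beta>\max(3/2,m+D/2)$. We write

$$b=\beta-m,\qquad R_N(\gamma)=N^{-\gamma/(2\gamma+D)} .$$

The minimax rate is $R_N(b)$, as recorded in Theorem 8.

### 2.4 Local Solution Structures

**Definition 1 (Local solution structure)** *A local solution structure is a map*

$$(v_1,\dots,v_J)\mapsto\sum_j\mathcal B_jv_j,$$

*where $\mathcal B_j$ is a differential operator of exact order $d_j\ge 0$ with smooth coefficients. We say that $\mathcal B_j$ has defect $q_j\in\{1,2,\dots\}$ at $x_0$ if its coefficient of $\partial^\alpha$ is $O(|x-x_0|^{|\alpha|-d_j+q_j})$ for every $\alpha$.*

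**Example 1** Without Robin faces, the product join of Dalton et al. (2024) gives the structure $\Phi v$, where $\Phi=\prod_i\phi_i^{\mu_i}$. Its largest defect is

$$q=\max_{x\in\bar\Omega}\ \sum_{i:\,\phi_i(x)=0}\mu_i. \tag{1}$$

Their Robin structure has $\mathcal B_1=1+a\phi-\phi\nabla\phi\cdot\nabla$ and $\mathcal B_2=\phi^2$, with defects 1 and 2.

No other design can avoid a defect.

**Proposition 2** *If a local solution structure satisfies a homogeneous Dirichlet or Robin condition at $x_0$ for all smooth trial functions, then every $\mathcal B_j$ has defect 1 at $x_0$.*

Give the $v_j$ independent centred Matérn priors with orders $s_j$, separate amplitudes and a common lengthscale $\ell$. We assume

$$\sigma_j:=s_j-d_j-m>D/2,$$

so that the observations are defined. The posterior mean is $\hat u=\sum_j\mathcal B_j\hat v_j$, where $(\hat v_j)$ minimises

$$\Big\|y-\sum_j\mathcal L\mathcal B_jv_j\Big\|_N^2+\sum_j\lambda_j\|v_j\|_{s_j,\ell}^2 . \tag{2}$$

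The amplitudes and the assumed noise variance enter only through the numbers $\lambda_j>0$.

## 3. Star Kernels

### 3.1 Construction

We use each $\phi_i$ as an extra complex coordinate and average over its rotations. Robin faces need some additional data.

**Assumption 3** *There are smooth maps $\Psi:\bar\Omega\to\mathbb R^{n_0}$ and $w:\bar\Omega\to\mathbb R$ such that $X=(\Psi,\phi_1,\dots,\phi_M)$ is an injective immersion, and on each Robin face $\Gamma_i$,*

$$\partial_{\mathbf n}\Psi=0,\qquad\partial_{\mathbf n}w=-a,\qquad \partial_{\mathbf n}\phi_l=0\ \text{ for } l\ne i.$$

These maps are explicit in the following cases.

- **No Robin face.** Take $\Psi(x)=x$ and $w=0$.
- **One Robin face $\Gamma_1$, possibly disconnected.** Suppose that $|\nabla\phi_1|=1$ and $\nabla\phi_1\cdot\nabla\phi_l=0$ on $\Gamma_1$ for $l\ne1$. Take
$$\Psi=(\Psi_1,\Psi_2)=(x-\phi_1\nabla\phi_1,\ \phi_1^2\nabla\phi_1),\qquad w=a\phi_1 .$$
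The normal derivatives are as required because $\mathbf n=-\nabla\phi_1$. Off $\Gamma_1$ we have $x=\Psi_1+\Psi_2/\phi_1$. On $\Gamma_1$ we have $x=\Psi_1$ and $dx=d\Psi_1+\nabla\phi_1\,d\phi_1$. Hence $X$ is an injective immersion.
- **Products of such domains.** Concatenate the maps $\Psi$ and add the functions $w$.

Regard $X$ as taking values in $\mathbb R^{n_0}\times\mathbb C^M=\mathbb R^n$. Let

$$G=\{g\in\mathbb C^M:g_i^{p_i}=1\text{ for all }i\},\qquad\chi(g)=\prod_ig_i^{\mu_i}.$$

The group $G$ acts on $\mathbb R^n$ by multiplying the complex coordinates. Along $\Gamma_i$, the rotated copies of $X(\bar\Omega)$ meet like the arms of a $p_i$-pointed star.

**Definition 4 (Star kernel)** *The star kernel of order $s=\nu+D/2$ is*

$$k^\star(x,x')=e^{w(x)+w(x')}\sum_{g\in G}\chi(g)\,\kappa_\nu\big(|X(x)-gX(x')|\big). \tag{3}$$

Conjugating any $g_i$ leaves the distance unchanged, so $k^\star$ is real. For a smooth domain with Dirichlet conditions, write $\phi=\phi(x)$ and $\phi'=\phi(x')$. Eq. (3) then needs only two kernel evaluations:

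$$k^\star(x,x')=\kappa_\nu\Big(\sqrt{|x-x'|^2+(\phi-\phi')^2}\Big)-\kappa_\nu\Big(\sqrt{|x-x'|^2+\phi^2+\phi\phi'+\phi'^2}\Big).$$

### 3.2 One Dimensional Examples

For a single endpoint at $t=0$, take $\phi(t)=t$ and $\Psi=0$. The Dirichlet and Neumann kernels are

$$\kappa_\nu(|t-t'|)+c\,\kappa_\nu\Big(\sqrt{t^2+tt'+t'^2}\Big),$$

with $c=-1$ and $c=2$ respectively.

To see why an odd number of sheets is used, average the monomial $z^j\bar z^k$ over the points $z=gt$ with weights $\bar g^{\mu}$. The result is $t^{j+k}$ if $j-k\equiv\mu\pmod p$, and zero otherwise. For each row of Table 1,

$$\{j+k:\ j,k\ge0,\ j-k\equiv\mu_i \ (\mathrm{mod}\ p_i)\}=\{0,1,2,\dots\}\setminus\Lambda_i. \tag{4}$$

Indeed, the surviving monomials of least odd and least even degree are $z,\bar z^2$ for Dirichlet, $z^3,1$ for Robin, and $\bar z^3,z^2$ for Cauchy. Multiplication by $|z|^2$ gives all higher degrees. Only the prescribed Taylor coefficients are removed. The classical images $\kappa_\nu(|t-t'|)\mp\kappa_\nu(t+t')$ correspond to $p=2$, and remove every second coefficient.

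## 4. Theoretical Results

### 4.1 Local Structures Are Polynomially Suboptimal

The following theorem is proved in Appendix B.2.

**Theorem 5 (Lower bound)** *Suppose that each $\mathcal B_j$ has defect $q_j$ at a point $x_0\in\partial\Omega$, and put*

$$\rho=\max_j\frac{\sigma_j}{\sigma_j+q_j}<1 .$$

*(a) There are $c>0$ and $u_N\in C_c^\infty(\Omega)$ with $\|u_N\|_{H^\beta}\le1$ for which the following holds. If $u=u_N$, then with probability tending to one,*

$$\inf_{\lambda_1,\dots,\lambda_J>0,\ \ell\ge N^{-1/D}}\|\mathcal L(\hat u-u_N)\|_N\ \ge\ c\,R_N(\rho b).$$

*(b) Suppose that the defects hold on a relatively open part of a face. Then we may also require $\|u_N\|_{C^\beta}\le1$, with $R_N(\rho b)$ replaced by $R_N(\rho(b+\frac12))$.*

By Proposition 2, both parts apply with $q_j=1$ to every local structure that enforces a Dirichlet or Robin condition on a face. The functions $u_N$ satisfy all the boundary conditions.

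The infimum is taken after the data are seen, so it covers marginal likelihood tuning. It also covers hyperpriors on the same range. For fixed hyperparameters the posterior is Gaussian, and gives mass at most $1/2$ to any ball that excludes its mean. This bound survives mixing over the hyperparameters.

**Remark 6** *The proof of (a) uses only three regularity properties. The domain is Lipschitz. The coefficients of $\mathcal L\mathcal B_j$ are bounded. Those of $\mathcal B_j$ are smooth near $x_0$ and near one interior point where its leading part is non-zero. For $\mathcal L=I$, the result therefore also covers the Dirichlet structure with the R-equivalence join on any polygon. For second-order $\mathcal L$, that join has unbounded coefficients at the vertices (Sukumar and Roy, 2026).*

### 4.2 The RKHS of the Star Kernel

The next theorem is proved in Appendix B.3.

**Theorem 7 (Exact Sobolev kernel)** *Under Assumption 3, for every real $s>\max(D,3)/2$, the star kernel of order $s$ is positive semidefinite. Its RKHS is $H^s_{bc}$, with a norm equivalent to that of $H^s(\Omega)$.*

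Let $k_\infty$ be the reproducing kernel of $H^s_{bc}$ in the Matérn norm. This is the covariance of the Matérn process conditioned on the boundary conditions everywhere. Theorem 7 and the inclusion theorem of Aronszajn (1950) give $c\,k_\infty\preceq k^\star\preceq C\,k_\infty$ in the positive semidefinite order.

### 4.3 Matching Upper Bounds

We say that a kernel *attains* a rate $R$ if, with a fixed lengthscale and a suitable deterministic amplitude depending on $N$, its posterior mean has loss $O(R)$ with probability tending to one, uniformly over the unit ball of $H^\beta_{bc}$. The following is proved in Appendix B.4.

**Theorem 8 (Exact rates)** *Let $s>\max(3/2,m+D/2)$ and $\sigma=s-m$.*

*(a) Suppose that there is no Robin face, that $q\ge1$ is given by Eq. (1), and that $\beta\le s+q$. With $k$ the Matérn kernel of order $s$, the kernel $\Phi(x)\Phi(x')k(x,x')$ attains*

$$R_N\Big(\frac{\sigma}{\sigma+q}\,b\Big).$$

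*By Theorem 5, this rate is exact.*

*(b) If Assumption 3 holds and $\beta\le s$, the star kernel of order $s$ attains $R_N(b)$. So does the unconstrained Matérn kernel of order $s$.*

*(c) No estimator attains a rate of smaller order than $R_N(b)$.*

Part (c) and the unconstrained case of (b) are standard, and are included for comparison.

## 5. Worked Examples

Table 2 gives the exact exponent $\alpha$ in the best achievable worst-case loss $N^{-\alpha}$. We take $D=2$, the Matérn kernel with $\nu=5/2$, and $\beta=s=7/2$. The spatial conditions are Dirichlet.

| Problem | $q$ | Product of ADFs | Star kernel |
|---|---|---|---|
| Regression on a disc | 1 | $49/134\approx0.366$ | $7/18\approx0.389$ |
| Regression on a square | 2 | $49/142\approx0.345$ | $7/18$ |
| Poisson equation on a disc | 1 | $9/38\approx0.237$ | $3/10$ |
| Poisson equation on a square | 2 | $9/46\approx0.196$ | $3/10$ |
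| Wave equation on an interval, Cauchy initial data | 3 | $1/6$ | $3/10$ |

*Table 2: Exponents given by Theorems 5 and 8.*

In the last row, the product kernel needs of the order of $N^{9/5}$ observations to match the guarantee that the star kernel gives with $N$.

The loss persists for truths of Hölder regularity. Take the structure $\phi v$ on a smooth domain, with the usual matched smoothness $\nu=\beta$. Then $\sigma=b+D/2<2b$, which is equivalent to $\rho(b+\frac12)<b$. By Theorem 5(b), this prior is polynomially suboptimal on $H^\beta\cap C^\beta$. For $\mathcal L=I$, this is the class on which van der Vaart and van Zanten (2011) prove optimality of the unconstrained prior.

The mixed problems of Dalton et al. (2024) satisfy Assumption 3. For their half-disc, take $\phi_1=x_2$ and $\phi_2=1-|x|^2$. For an interval with one Robin end and one Dirichlet end, take $\phi_1=x$ and $\phi_2=1-x^2$. Their Helmholtz domain is a product of two such intervals.

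## 6. Conclusions

With Matérn priors, local enforcement of boundary conditions has a polynomial statistical cost. For products of ADFs, the cost grows at corners and with the order of the PDE. The star kernel enforces the same conditions in closed form without this cost.

Our bounds concern worst-case in-sample error, with noisy data and evenly spread designs. They do not contradict the good small-sample results of Dalton et al. (2024). The lower bound does not cover squared-exponential kernels, or ADFs that are sharpened as $N$ grows. We have not shown that its exponent is exact for Robin structures. Theorem 7 leaves open re-entrant corners and Robin faces that meet other faces obliquely. We have not tested the star kernel numerically.

## Appendix A. Background Material

We use the following standard facts. For (F1) see Dupont and Scott (1980), for (F3) and (F4) see Bergh and Löfström (1976), and for (F5) see Steinwart and Christmann (2008, Theorem 4.21). Fact (F2) is the Sobolev embedding, applied on cubes of side $N^{-1/D}$.

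**(F1)** Let $v\in H^s(\mathbb R^D)$ and let $Q$ be a cube of side $\eta$. There is a polynomial $P_Q$ of degree less than $s$ such that

$$\sup_Q|\partial^\alpha(v-P_Q)|\lesssim\eta^{s-|\alpha|-D/2}[v]_Q\qquad\text{for }|\alpha|<s-D/2.$$

The local seminorms satisfy $\sum_Q[v]_Q^2\lesssim|v|_s^2$ over disjoint cubes.

**(F2)** If $r>D/2$, then $\|f\|_N\lesssim\|f\|_{L^2}+N^{-r/D}\|f\|_{H^r}$.

**(F3)** If $\nu>0$, then restriction maps $H^{\nu+n/2}(\mathbb R^n)$ boundedly into $H^{\nu+d/2}$ of any compact piece of a smooth $d$-dimensional submanifold.

**(F4)** Let $0<r<k$. If $\|f_j\|_{L^2}+2^{-jk}\|f_j\|_{H^k}\le2^{-jr}c_j$ for $j\ge0$, with $c\in\ell^2$, then $\sum_jf_j$ converges in $H^r$ and has norm $\lesssim\|c\|_{\ell^2}$.

**(F5)** Let $T$ map a Hilbert space linearly to functions, with each $T_x:V\mapsto TV(x)$ bounded. Then the RKHS of the kernel $T_xT_{x'}^*$ is the range of $T$, with the quotient norm.

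## Appendix B. Proofs of Theoretical Results

### B.1 Proof of Proposition 2

Write $\mathcal B_j=\sum_\alpha c_\alpha\partial^\alpha$. Take $v_j=e^{\omega\cdot(x-x_0)}$ near $x_0$, and set the other trial functions to zero. The boundary condition at $x_0$ says that a polynomial in $\omega$ vanishes identically. In the Dirichlet case, its part of degree $d_j$ is $\sum_{|\alpha|=d_j}c_\alpha(x_0)\omega^\alpha$. In the Robin case, its part of degree $d_j+1$ is this sum multiplied by $\mathbf n\cdot\omega$. In both cases the leading coefficients vanish at $x_0$, which is defect 1. ∎

### B.2 Proof of Theorem 5

Put $\mathcal A_j=\mathcal L\mathcal B_j$, $\|\cdot\|_j=\|\cdot\|_{s_j,\ell}$ and $\varepsilon(\eta)=(N\eta^D)^{-1/2}$. We need two lemmas, which are proved in Appendices B.2.1 and B.2.2.

**Lemma 9** *Let $\mathcal A$ be an operator of order $d$ with smooth coefficients, whose leading part is non-zero at $z\in\bar\Omega$. Let $E\subset C_c^\infty((0,1)^D)$ be a finite-dimensional space. For a cube $Q=x_Q+\eta(0,1)^D$, put $\psi_Q=\eta^{d-D/2}\psi((\cdot-x_Q)/\eta)$. There are $c>0$ and $C_1\ge1$ such that*

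$$\|\mathcal A\psi_Q\|_N\asymp\|\psi\|_{L^2}$$

*whenever $\psi\in E$, $Q\subset\Omega\cap B(z,c)$ and $\eta\ge C_1N^{-1/D}$.*

**Lemma 10** *Let $h\to0$ with $Nh^D\to\infty$. There are constants $c_0>0$ and $C_1\ge 1$, and an event determined by the noise whose probability tends to one, on which the following hold.*

*(i) For all $0<\eta\le h$ and all $F=\sum_j\mathcal A_jv_j$,*

$$|\langle e,F\rangle_N|\lesssim\varepsilon(\eta)\Big(\|F\|_N+\sum_j\eta^{\sigma_j}|v_j|_{s_j}\Big).$$

*(ii) For each $j$ and each dyadic $\eta\in[C_1N^{-1/D},h]$, there is a function $g$ such that, for all $\ell$,*

$$\|\mathcal A_jg\|_N=1,\qquad\langle e,\mathcal A_jg\rangle_N\ge c_0\varepsilon(\eta),\qquad\|g\|_j\lesssim\eta^{-\sigma_j}(1+\eta/\ell)^{s_j}.$$

Let $b'=b$ in case (a) and $b'=b+\frac12$ in case (b). Set

$$h=N^{-1/(2\rho b'+D)},\qquad\delta=\theta h^\rho,$$

so that $\varepsilon(h)=h^{\rho b'}=R_N(\rho b')$. The constant $\theta\in(0,1)$ will be chosen small, and $N$ is then taken large. Implied constants do not depend on $\theta$, $N$, $\ell$ or the $\lambda_j$.

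**Step I: the truth.** Choose $K$ disjoint cubes $Q\subset\Omega$ of side $\delta$, each within distance $O(\delta)$ of a point where the defects hold. Take $K=1$ in case (a). In case (b), take $K\asymp\delta^{1-D}$ cubes along a small fixed piece of the face.

Fix a space $E$ whose dimension exceeds the sum over $j$ of the dimensions of the polynomials of degree less than $s_j$. Use the scaling of Lemma 9 with $\mathcal A=\mathcal L$. By counting dimensions, each $Q$ has some $\psi^Q\in E$ of unit $L^2$ norm such that

$$\langle\mathcal L\psi^Q_Q,\mathcal A_jP\rangle_N=0\quad\text{for all $j$ and all polynomials $P$ with }\deg P<s_j. \tag{5}$$

Define

$$u_N=c_2\,\delta^{b'}K^{-1/2}\sum_Q\psi^Q_Q,\qquad f=\mathcal Lu_N .$$

The supports are disjoint. Scaling, and interpolation between integer orders, give $\|u_N\|_{H^\beta}\lesssim c_2\delta^{b'-b}$. In case (b) they also give $\|u_N\|_{C^\beta}\lesssim c_2$. Fix $c_2$ so that these norms are at most one. By Lemma 9,

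$$\|f\|_N\asymp\delta^{b'}=\theta^{b'}\varepsilon(h). \tag{6}$$

**Step II: the truth is expensive for the prior.** Given $\ell\ge N^{-1/D}$, let $\eta$ be the largest dyadic number not exceeding $\min(h,2C_1\ell)$. Then $\eta\ge C_1N^{-1/D}$ and $\eta\asymp\min(h,\ell)$. We claim that

$$|\langle f,\mathcal A_jv\rangle_N|\lesssim\theta\,\|f\|_N\,\eta^{\sigma_j}\|v\|_j\qquad\text{for all }v. \tag{7}$$

By the Leibniz rule, $\mathcal A_j$ inherits the defect $q_j$. Its coefficient of $\partial^\alpha$ is therefore $O(\delta^{|\alpha|-m-d_j+q_j})$ on the chosen cubes.

Suppose first that $\ell\ge h$. By Eq. (5), we may replace $v$ by $v-P_Q$ on each cube. By (F1),

$$\sup_Q|\mathcal A_j(v-P_Q)|\lesssim\delta^{\sigma_j+q_j-D/2}[v]_Q.$$

Each cube contains $O(N\delta^D)$ design points, so the left side of Eq. (7) is $\lesssim\|f\|_N\delta^{\sigma_j+q_j}\|v\|_j$. The definition of $\rho$ gives $\delta^{\sigma_j+q_j}\le\theta h^{\sigma_j}$, which proves the claim in this case.

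Suppose next that $\ell<h$. By (F2), $\|\partial^\alpha v\|_N\lesssim\ell^{s_j-|\alpha|}\|v\|_j$ for $|\alpha|\le m+d_j$. On the cubes, the leading coefficients of $\mathcal A_j$ are $O(\delta)$ and the others are bounded. The left side of Eq. (7) is thus $\lesssim\|f\|_N(\delta+\ell)\ell^{\sigma_j}\|v\|_j$. Since $\delta+h\le\theta$ for large $N$, the claim follows.

**Step III: an accurate fit must be cheap for the prior.** Work on the event of Lemma 10. By Eq. (6), a small $\theta$ ensures that $\|f\|_N\le c_0\varepsilon(h)\le c_0\varepsilon(\eta)$. Put $\hat f=\mathcal L\hat u$, and suppose that some choice of hyperparameters gives

$$\|\hat f-f\|_N\le\tfrac12\|f\|_N. \tag{8}$$

The normal equations of Eq. (2) are

$$\lambda_j\langle\hat v_j,g\rangle_j=\langle e+f-\hat f,\mathcal A_jg\rangle_N\qquad\text{for all }g. \tag{9}$$

For the function $g$ of Lemma 10(ii), the right side is at least $c_0\varepsilon(\eta)/2$. Hence $\lambda_j\|\hat v_j\|_j\gtrsim\varepsilon(\eta)\eta^{\sigma_j}$ for every $j$.

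Put $A=\sum_j\eta^{\sigma_j}\|\hat v_j\|_j$. Take $g=\hat v_j$ in Eq. (9) and sum over $j$. Applying Lemma 10(i) at scale $t\eta$, with $0<t\le1$, gives

$$\varepsilon(\eta)A\lesssim\sum_j\lambda_j\|\hat v_j\|_j^2=\langle e+f-\hat f,\hat f\rangle_N\lesssim\varepsilon(\eta)\Big(t^{-D/2}\|f\|_N+t^{\min_j\sigma_j-D/2}A\Big).$$

Since every $\sigma_j>D/2$, a small fixed $t$ absorbs the last term. Thus $A\lesssim\|f\|_N$.

**Step IV: conclusion.** Eqs. (8) and (7) now give

$$\tfrac12\|f\|_N^2\le\langle f,\hat f\rangle_N\lesssim\theta\|f\|_NA\lesssim\theta\|f\|_N^2 .$$

This is impossible for a small enough $\theta$. So Eq. (8) fails for all hyperparameters simultaneously, and Eq. (6) completes the proof. ∎

#### B.2.1 Proof of Lemma 9

Let $\mathcal A_0$ be the leading part of $\mathcal A$, frozen at $z$. The Fourier transform shows that it is injective on $C_c^\infty$. By compactness, there is $c'>0$ such that, for every unit $\psi\in E$, we have $|\mathcal A_0\psi|\ge c'$ on some ball of radius $c'$ in the unit cube. Uniformly over unit $\psi$,

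$$\eta^{D/2}\mathcal A\psi_Q(x)=(\mathcal A_0\psi)\big((x-x_Q)/\eta\big)+O(c).$$

Choose $c$ so that the error is at most $c'/2$. If $C_1$ is large, both $Q$ and the rescaled ball contain $\asymp N\eta^D$ design points. This gives both bounds. ∎

#### B.2.2 Proof of Lemma 10

Let $\Pi$ be the orthogonal projection onto a $d$-dimensional space of functions on the design. Then $N\|\Pi e\|_N^2$ is chi-squared, with mean $d$ and variance $2d$.

(i) It suffices to treat dyadic $\eta$. Consider the functions which, on each half-open dyadic cube $Q$ of side $\eta$, equal $\sum_j\mathcal A_jP_{j,Q}$ for some polynomials with $\deg P_{j,Q}<s_j$. Let $\Pi_\eta$ project onto this space. The spaces increase as $\eta$ decreases, and have dimension $O(\eta^{-D})$.

By Chebyshev's inequality, $\|\Pi_\eta e\|_N\lesssim\varepsilon(\eta)$ except with probability $O(\eta^D)$. These probabilities sum to $O(h^D)$ over dyadic $\eta\le h$. Also $\|e\|_N\le2$ with probability tending to one. On the resulting event,

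$$\|\Pi_\eta e\|_N\lesssim\min(1,\varepsilon(\eta))\quad\text{for all dyadic }\eta\le h.$$

Each cube contains $O(\max(1,N\eta^D))$ design points, so (F1) gives

$$\|F-\Pi_\eta F\|_N\lesssim\max(1,\varepsilon(\eta))\sum_j\eta^{\sigma_j}|v_j|_{s_j}.$$

This tends to zero with $\eta$. Hence $F=\Pi_\eta F+\sum_{\eta'\le\eta}(\Pi_{\eta'/2}-\Pi_{\eta'})F$, summed over dyadic $\eta'$. Pairing with $e$ gives

$$|\langle e,F\rangle_N|\lesssim\varepsilon(\eta)\|F\|_N+\sum_j|v_j|_{s_j}\sum_{\eta'\le\eta}\varepsilon(\eta')\,\eta'^{\,\sigma_j}.$$

The inner series is geometric and dominated by its first term, because $\sigma_j>D/2$.

(ii) The leading symbol of $\mathcal A_j$ is the product of those of $\mathcal L$ and $\mathcal B_j$. It is therefore non-zero at some interior point. Apply Lemma 9 there, with a single non-zero $\psi$ and the $\asymp\eta^{-D}$ dyadic cubes of side $\eta$ in a small fixed ball. The functions $\mathcal A_j\psi_Q$ are orthogonal and have norms $\asymp1$.

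Let $\Pi$ project onto their span. As above, Chebyshev's inequality gives $\|\Pi e\|_N\ge c_0\varepsilon(\eta)$ for all the stated $j$ and $\eta$, with probability $1-O(h^D)$. Write $\Pi e/\|\Pi e\|_N=\mathcal A_jg$, where $g=\sum_Qt_Q\psi_Q$ and $\sum_Qt_Q^2\asymp1$. Scaling gives $\|g\|_{L^2}\lesssim\eta^{m+d_j}$ and $|g|_{s_j}\lesssim\eta^{-\sigma_j}$, which imply the bound on $\|g\|_j$. ∎

### B.3 Proof of Theorem 7

Multiplication by $e^w$ turns Neumann conditions into the given Robin conditions, and preserves the other conditions. We may therefore take $w=a=0$. Since $k^\star$ is real, we may also work with complex-valued functions. Define

$$TV(x)=|G|^{-1}\sum_{g\in G}\overline{\chi(g)}\,V(gX(x)),\qquad V\in H^{\nu+n/2}(\mathbb R^n).$$

Because $G$ acts by isometries, $T_xT_{x'}^*=|G|^{-1}k^\star(x,x')$. So $k^\star$ is positive semidefinite. By (F5) and the open mapping theorem, it remains to show that $T$ maps boundedly onto $H^s_{bc}$.

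**Step I: the range lies in $H^s_{bc}$.** By (F3), $T$ is bounded into $H^s(\Omega)$. For smooth $V$ we have $TV=\tilde V(\Psi,\phi_1,\dots,\phi_M)$, where

$$\tilde V(\xi,t)=|G|^{-1}\sum_g\overline{\chi(g)}\,V(\xi,gt),\qquad t\in\mathbb R^M.$$

By Taylor expansion and Eq. (4), $\partial_{t_i}^k\tilde V=0$ on $\{t_i=0\}$ for $k\in\Lambda_i$. The chain rule and Assumption 3 then give the boundary conditions. They extend to all $V$ by density.

**Step II: localisation.** Fix $x_0\in\bar\Omega$, and let $I=\{i:\phi_i(x_0)=0\}$ and $r=|I|$. Put $t=(\phi_i)_{i\in I}$. Since $X$ is an immersion, we can complete $t$ to a chart $(y,t)$, choosing the $D-r$ components of $y$ from among those of $\Psi$ and the functions $\phi_l^2$ with $l\notin I$.

Choose a small neighbourhood $U$ of $x_0$ in $\bar\Omega$, so that the chart is valid near $\bar U$ and these $\phi_l$ are positive on $\bar U$. In the chart, the domain is the orthant $\{t\ge 0\}$. On a Neumann face $\Gamma_i$, Assumption 3 shows that $\partial_{\mathbf n}$ is a non-zero multiple of $\partial_{t_i}$. The boundary conditions therefore become

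$$\partial_{t_i}^ku=0\ \text{ on }\{t_i=0\},\qquad i\in I,\ k\in\Lambda_i. \tag{10}$$

The map $Y=(\Psi,\phi_1^2,\dots,\phi_M^2)$ is continuous and injective on the compact set $\bar\Omega$. So there is a finite partition $\sum\zeta^2=1$ in which each $\zeta$ is a smooth compactly supported function of $Y$, and is supported in one such $U$.

Each $\zeta$ has zero normal derivative on Neumann faces, so multiplication by $\zeta$ preserves $H^s_{bc}$. It also preserves the range of $T$, because $\zeta$ is the composition of $X$ with a smooth $G$-invariant function on $\mathbb R^n$.

**Step III: surjectivity.** We use three lemmas, proved in Appendices B.3.1–B.3.3. Let $\mathcal P_j$ be the space of $L^2(\mathbb R^D)$ functions with Fourier support in $[-2^j,2^j]^D$.

**Lemma 11** *Let $s>3/2$, and let $u\in H^s(\mathbb R^{D-r}\times\mathbb R_+^r)$ satisfy Eq. (10). Then $u=\sum_{j\ge0}u_j$ on the orthant, where each $u_j\in\mathcal P_j$ satisfies Eq. (10) on the whole hyperplanes, and $\sum_j4^{js}\|u_j\|_{L^2}^2\lesssim\|u\|_{H^s}^2$.*

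**Lemma 12** *Suppose also that $s>D/2$. Let $G_I\subset G$ be the subgroup that rotates only the coordinates in $I$. There is $W\in H^{s+r/2}(\mathbb R^{D-r}\times\mathbb C^r)$ such that $W(y,gt)=\chi(g)u(y,t)$ for all $t\ge0$ and $g\in G_I$.*

**Lemma 13** *Let $F:\mathbb R^n\to\mathbb R^{n'}$ be smooth, and suppose that its restriction to a compact set $S$ has a Lipschitz inverse. For every $\nu>0$ and $W\in H^{\nu+n'/2}(\mathbb R^{n'})$, there is $V\in H^{\nu+n/2}(\mathbb R^n)$ with $V=W\circ F$ on $S$.*

Lemma 11 is a version for corners of interpolation with boundary conditions (Grisvard, 1967). Lemma 13 is in the spirit of Jonsson and Wallin (1984).

Let $u\in H^s_{bc}$. Apply Lemma 12 to $\zeta u$ in its chart, obtaining $W\in H^{\nu+(D+r)/2}$. Put $S=G_IX(\bar U)$ and $F(\xi,z)=(y,(z_i)_{i\in I})$, where $y$ now denotes the chosen components of $\xi$ and of $(|z_l|^2)_{l\notin I}$.

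For $g\in G_I$ we have $F(gX(x))=(y(x),gt(x))$. This value determines $t_i=|z_i|$, and hence $x$ and all the remaining coordinates of $gX(x)$, in a Lipschitz manner. Lemma 13 therefore gives $V$ such that

$$V(gX(x))=\chi(g)\,\zeta(x)u(x)\qquad\text{for }x\in\bar U,\ g\in G_I.$$

For $g\notin G_I$, the compact sets $gS$ and $S$ are disjoint, because $g$ rotates a coordinate that is real and positive on $S$. Multiply $V$ by a smooth cutoff equal to one on $S$ and zero on all these other sets. Then $TV=(|G_I|/|G|)\,\zeta u$ on $U$. Multiplying by $\zeta$ shows that $\zeta^2u$ lies in the range of $T$. Summing over the partition shows that $u$ does too. ∎

#### B.3.1 Proof of Lemma 11

Extend $u$ to $H^s(\mathbb R^D)$ by a high-order reflection in each $t_i$ in turn. Reflection in one variable commutes with traces in another, so Eq. (10) holds on the whole hyperplanes. Let $P_j$ be the orthogonal projection onto $\mathcal P_j$, and put $a_l=\|(P_l-P_{l-1})u\|_{L^2}$.

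Choose an even Schwartz function $\vartheta$ with $\vartheta(0)=1$ and Fourier support in $[-1,1]$. Define

$$C_{i,j}f=\sum_{k\in\Lambda_i}t_i^k\,\vartheta(2^jt_i)\,\big(\partial_{t_i}^kf\big)\big|_{t_i=0}.$$

For fixed $j$, these operators preserve $\mathcal P_j$ and commute on it. The function $(1-C_{i,j})f$ satisfies the conditions on $\{t_i=0\}$. Bernstein's inequality gives

$$\|C_{i,j}f\|_{L^2}\lesssim2^{3(l-j)/2}\|f\|_{L^2}\qquad\text{for }f\in\mathcal P_l,\ l\ge j.$$

Thus $U_j=\prod_i(1-C_{i,j})P_ju$ lies in $\mathcal P_j$ and satisfies Eq. (10). Since $C_{i,j}u=0$, we have $C_{i,j}P_ju=-C_{i,j}(u-P_ju)$. Telescoping the product gives

$$\|u-U_j\|_{L^2}\lesssim\sum_{l>j}2^{3(l-j)/2}a_l .$$

As $s>3/2$, Young's inequality yields $\sum_j4^{js}\|u-U_j\|_{L^2}^2\lesssim\|u\|_{H^s}^2$. Take $u_0=U_0$ and $u_j=U_j-U_{j-1}$. ∎

#### B.3.2 Proof of Lemma 12

Fix an integer $k>s+r/2$. First consider one coordinate, with parameters $(p,\mu,\Lambda)$. For each $l\notin\Lambda$, Eq. (4) provides a monomial $Z_l$ in $z,\bar z$ such that $Z_l(gt)=g^\mu t^l$ whenever $g^p=1$.

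Let $\vartheta$ now be an even smooth cutoff, supported in $[-1,1]$ and equal to one near zero. For $f\in H^{k+2}(\mathbb R)$, put

$$f^\flat(t)=f(t)-\vartheta(t)\sum_{l\le k}f^{(l)}(0)\frac{t^l}{l!},\qquad f^\sharp(t+\mathrm it')=\mathbf 1_{t>0}\,f^\flat(t)\,\vartheta(t')\,\vartheta(t'/t).$$

Near zero, the $l$th derivative of $f^\flat$ is $O(t^{k+1-l}\|f\|_{H^{k+2}})$ for $l\le k$. Derivatives of order $l$ of $\vartheta(t'/t)$ are $O(t^{-l})$. It follows that $f\mapsto f^\sharp$ is bounded into $H^k(\mathbb C)$. So is the operator

$$Ef(z)=\vartheta(|z|)\sum_{l\le k,\ l\notin\Lambda}f^{(l)}(0)\frac{Z_l(z)}{l!}+\sum_{g^p=1}g^\mu f^\sharp(g^{-1}z).$$

The function $f^\sharp$ is supported in $|\arg z|\le\pi/4$, and so vanishes on every other arm of the star. Hence, for $t\ge0$,

$$Ef(gt)=g^\mu\Big(f(t)-\vartheta(t)\sum_{l\in\Lambda}f^{(l)}(0)\,t^l\Big). \tag{11}$$

Let $\mathbf E$ be the Hilbert tensor product of these operators for $i\in I$ with the identity on $H^k(\mathbb R^{D-r})$. A tensor product of $H^k$ spaces embeds in the isotropic space $H^k$. On $\mathcal P_0$, every Sobolev norm is bounded by a multiple of the $L^2$ norm. Therefore $\|\mathbf Ef\|_{H^k}\lesssim\|f\|_{L^2}$ for $f\in\mathcal P_0$. If $f$ also satisfies Eq. (10), then Eq. (11) gives $\mathbf Ef(y,gt)=\chi(g)f(y,t)$.

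With $u_j$ from Lemma 11, set $W_j=\big(\mathbf E[u_j(2^{-j}\cdot)]\big)(2^j\cdot)$. Then $W_j(y,gt)=\chi(g)u_j(y,t)$, and

$$\|W_j\|_{L^2}+2^{-jk}\|W_j\|_{H^k}\lesssim2^{-jr/2}\|u_j\|_{L^2}.$$

By (F4), $W=\sum_jW_j$ converges in $H^{s+r/2}$ and $\sum_ju_j$ converges in $H^s$. Both series converge uniformly because $s>D/2$, so $W$ has the required values. ∎

#### B.3.3 Proof of Lemma 13

Extend the inverse of $F|_S$ to a Lipschitz map $H:\mathbb R^{n'}\to\mathbb R^n$. Its mollification $H_j$ at scale $2^{-j}$ satisfies $|H_j-H|\le C2^{-j}$, and $|\partial^\alpha H_j|\lesssim2^{j(|\alpha|-1)}$ for $\alpha\ne0$.

Choose $\psi\in C_c^\infty(\mathbb R^n)$ equal to one on the closed ball of radius $C$. With $W=\sum_jW_j$ a Littlewood–Paley decomposition, put

$$Z_j(\xi',\xi)=W_j(\xi')\,\psi\big(2^j(\xi-H_j(\xi'))\big).$$

Bernstein's inequality and the chain rule give $\|Z_j\|_{H^k}\lesssim2^{j(k-n/2)}\|W_j\|_{L^2}$ for every integer $k\ge0$. By (F4), $Z=\sum_jZ_j$ converges in $H^{\nu+(n+n')/2}$, and hence uniformly. By construction, $Z(\xi',H(\xi'))=W(\xi')$.

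By (F3), the function $\xi\mapsto Z(F(\xi),\xi)$ is locally in $H^{\nu+n/2}$. It equals $W\circ F$ on $S$, since $\xi=H(F(\xi))$ there. Multiplying by a cutoff gives $V$. ∎

### B.4 Proof of Theorem 8

**Step I: an oracle inequality.** Each of the three kernels has an RKHS $\mathcal H$ that embeds continuously in $H^s(\Omega)$. Choose the amplitude so that $\hat u$ minimises $\|y-\mathcal Lu'\|_N^2+h^{2\sigma}\|u'\|_{\mathcal H}^2$ over $u'\in\mathcal H$. Put

$$\mathcal E(u')=\|\mathcal L(u'-u)\|_N+h^\sigma\|u'\|_{\mathcal H}.$$

Compare the objective at $\hat u$ and at any $u'\in\mathcal H$. Bound the noise term by Lemma 10(i), with the single operator $\mathcal L$ applied to an extension of $\hat u-u'$. This gives

$$\mathcal E(\hat u)^2\lesssim\mathcal E(u')^2+\varepsilon(h)\big(\mathcal E(\hat u)+\mathcal E(u')\big),$$

and hence

$$\mathcal E(\hat u)\lesssim\mathcal E(u')+\varepsilon(h). \tag{12}$$

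**Step II: approximation.** Let $u$ lie in the unit ball of $H^\beta_{bc}$, and let $N^{-1/D}\le\delta\le1$. In each chart of Appendix B.3, apply Lemma 11 with exponent $\beta$ to $\zeta e^{-w}u$. Let $U^\zeta$ be the sum of the terms with $2^j\le1/\delta$, and set $u_\delta=e^w\sum_\zeta\zeta U^\zeta$.

This function is smooth and satisfies the boundary conditions. Geometric summation and (F4) give

$$\|u-u_\delta\|_{H^r}\lesssim\delta^{\beta-r}\quad(0\le r\le\beta),\qquad\|U^\zeta\|_{H^r}+\|u_\delta\|_{H^r}\lesssim\delta^{\beta-r}\quad(r\ge\beta).$$

By (F2), it follows that $\|\mathcal L(u-u_\delta)\|_N\lesssim\delta^b+N^{-b/D}\lesssim\delta^b$.

**Step III: part (b).** Take $\delta=h=N^{-1/(2b+D)}$. For the star kernel, Theorem 7 gives $h^\sigma\|u_h\|_{\mathcal H}\lesssim h^{\sigma+\beta-s}=h^b$. The same bound holds for the unconstrained kernel. Since $\varepsilon(h)=h^b=R_N(b)$, Eq. (12) proves (b).

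**Step IV: part (a).** In a chart, Eq. (10) and Taylor's formula give

$$\frac{U^\zeta(y,t)}{\prod_it_i^{\mu_i}}=\int\prod_i(1-\tau_i)^{\mu_i-1}\,(\partial_t^\mu U^\zeta)(y,\tau t)\,d\tau .$$

The products and the dilations $\tau_i\in[0,1]$ involve only those $i\in I$ with $\mu_i\ge1$. The dilation has norm at most $\prod_i\tau_i^{-1/2}$ on $H^s(\mathbb R^D)$, which is integrable. At most $q$ derivatives are taken, and the other factors of $\Phi$ are positive on the support of $\zeta$. Therefore

$$\|u_\delta\|_{\mathcal H}\lesssim\|u_\delta/\Phi\|_{H^s}\lesssim\delta^{\beta-s-q}.$$

Put $\rho=\sigma/(\sigma+q)$, $h=N^{-1/(2\rho b+D)}$ and $\delta=h^\rho$. Then $h^\sigma=\delta^{\sigma+q}$, so $\mathcal E(u_\delta)\lesssim\delta^b=\varepsilon(h)=R_N(\rho b)$. Eq. (12) proves (a).

**Step V: part (c).** Take $h=N^{-1/(2b+D)}$. Apply Lemma 9 to $\mathcal L$, with one non-zero $\psi$ and $K\asymp h^{-D}$ disjoint interior cubes of side $h$. For small $c$, the functions $cN^{-1/2}\sum_Qt_Q\psi_Q$ with $t\in\{0,1\}^K$ lie in the unit ball of $H^\beta_{bc}$.

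The Kullback–Leibler divergences between their data laws are $O(c^2K)$. Two of them at Hamming distance at least $K/8$ are separated in loss by $\gtrsim c\,R_N(b)$. For small fixed $c$, the Varshamov–Gilbert bound and Fano's inequality (Tsybakov, 2009, Chapter 2) show that every estimator has loss $\gtrsim R_N(b)$ for one of these functions, with probability bounded away from zero. ∎
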